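# Local Acceleration of Biconvex Surrogate Minimization by Penalty Schedules: A Sharp Threshold at Extrapolation Weight One Half

Claude

*Autonomous unpublished manuscript*

***Abstract*— The biconvex surrogate (BiS) method of Hu and Kwok learns a low-rank positive semidefinite matrix through extrapolated gradient steps on two factors coupled by a Courant penalty. We determine, up to a logarithmic factor, how much its worst-case local rate can be improved by varying the penalty. Consider a nondegenerate minimizer with condition number $\kappa$, and keep the Lipschitz estimate and the extrapolation weight $\omega\in[0,1]$ constant. If $\omega\le 1/2$, then on an explicit convex quadratic problem every penalty sequence needs $\Omega(\kappa\log(1/\epsilon))$ iterations to reduce a small initial error by a factor $\epsilon$. The same holds for every monotone penalty sequence at any fixed $\omega<1$, and for every penalty sequence under exact line search. If $\omega>1/2$, a periodic penalty with three values needs only $O(\sqrt\kappa\log\kappa\,\log(1/\epsilon))$ iterations, locally, for every twice continuously differentiable loss that is invariant under transposition. This schedule uses curvature bounds and a greatly overestimated Lipschitz constant. Its rate is optimal up to the factor $\log\kappa$.**

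***Index Terms*— Acceleration, biconvex optimization, lower bounds, penalty methods, semidefinite programming.**

## I. Introduction

Many low-rank learning tasks lead to a semidefinite program (SDP)

$$\min_{Z\succeq0}\tilde f(Z)\tag{1}$$

with a smooth convex loss $\tilde f$. When a solution of rank at most $r$ is sought, it is common [2] to solve

$$\min_{X\in\mathbb R^{n\times r}}\tilde f(XX^\top).\tag{2}$$

Hu and Kwok [1] use two factors instead, and minimize the biconvex function

$$F_\gamma(X,Y)=f(X,Y)+\frac\gamma2\|X-Y\|^2,\qquad f(X,Y)=\tilde f(XY^\top).\tag{3}$$

Their biconvex surrogate (BiS) method alternates gradient steps in $X$ and $Y$, with Nesterov-type extrapolation in each block. They observe that $\gamma$ must be large enough for the factors to agree, but that a large $\gamma$ slows the method. They therefore give two heuristics that change $\gamma$ during the run.

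How fast can BiS be under the best possible penalty sequence? Near a minimizer with condition number $\kappa$, gradient descent on (2) takes on the order of $\kappa$ iterations per digit of accuracy, while momentum methods take on the order of $\sqrt\kappa$. Since BiS extrapolates, one might expect the second behavior. We show that the local answer depends on a threshold.

1) *Lower bounds.* On a convex quadratic SDP with a rank-one solution, BiS needs $\Omega(\kappa\log(1/\epsilon))$ iterations from certain starting points arbitrarily near the solution (Theorem 1). This holds for all penalty sequences if the Lipschitz estimate is constant and the extrapolation weights are at most $1/2$. It also holds for all penalty sequences under exact line search, and for all monotone ones under the weight rule of [1]. The parameters may be chosen with full knowledge of the problem.

2) *An accelerating schedule.* For any constant weight in $(1/2,1]$, a periodic penalty and a large constant Lipschitz estimate give local complexity $O(\sqrt\kappa\log\kappa\,\log(1/\epsilon))$ (Theorem 2). This holds at every nondegenerate minimizer of every $C^2$ loss that is invariant under transposition. The update formulas are unchanged, and no admissible parameters improve the worst-case order by more than $\log\kappa$ (Proposition 1).

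The threshold has a simple source. A very large penalty pulls $X$ onto $Y$, which turns the gap between them into a velocity of $X$. If the penalty is then lowered, extrapolation with weight $\omega$ carries $X$ past $Y$ by up to $\omega+\omega^2+\cdots$ times the old gap. This sum exceeds one exactly when $\omega>1/2$. Above the threshold, switching the penalty therefore amplifies small displacements, and we use this to build up momentum.

Section II recalls BiS and related work. Section III states the results, Section IV applies them to the variants in [1], and Section V concludes. Proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Frobenius norm for vectors and matrix variables, and the induced norm for linear operators. $\nabla_Xf$ and $\nabla_Yf$ are the gradients in the first and second arguments. The standard basis of $\mathbb R^n$ is $e_0,\dots,e_{n-1}$.

## II. Related Work: Penalized Splitting and Extrapolation

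BiS applies the prox-linear scheme of Xu and Yin [3] to (3). Starting from $X_{-1}=X_0$ and $Y_{-1}=Y_0$, iteration $k$ forms

$$\hat X_{k-1}=X_{k-1}+\omega^X_k(X_{k-1}-X_{k-2}),\qquad \hat Y_{k-1}=Y_{k-1}+\omega^Y_k(Y_{k-1}-Y_{k-2})$$

and then sets [1, Corollary 1]

$$X_k=\frac{L^X_k\hat X_{k-1}+\gamma_kY_{k-1}-\nabla_Xf(\hat X_{k-1},Y_{k-1})}{L_k^X+\gamma_k},\tag{4}$$

$$Y_k=\frac{L^Y_k\hat Y_{k-1}+\gamma_kX_k-\nabla_Yf(X_k,\hat Y_{k-1})}{L_k^Y+\gamma_k}.\tag{5}$$

Here $L_k^X$ and $L_k^Y$ estimate the Lipschitz constants of the block gradients of $f$. For $k\ge2$, the weights in [1] satisfy

$$\omega_k^X\le\delta\sqrt{L^X_{k-1}/L^X_k},\qquad \omega_k^Y\le\delta\sqrt{L^Y_{k-1}/L^Y_k}\tag{6}$$

with a fixed $\delta<1$. The penalty in [1] is constant, or follows a quantity computed from the iterates (heuristic 1), or is the running maximum of that quantity (heuristic 2).

The same splitting is used in symmetric nonnegative matrix factorization [4], [5]. Work on it has concentrated on conditions under which a finite penalty forces $X=Y$, and on convergence via the Kurdyka–Łojasiewicz inequality [5]–[7]. Favati *et al.* [8] give a heuristic that can also lower the penalty. Inertial block methods are analyzed for a fixed objective in [3] and [9]. Accelerated alternating methods exist for convex problems, but they use different updates [10]. To our knowledge, neither a lower bound over penalty sequences nor an accelerated rate was known for (4) and (5).

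Acceleration through a parameter schedule is an old idea. Chebyshev stepsizes [11] and silver stepsizes [12] rely on occasional long steps, and cyclic parameters in alternating direction methods rely on exact solves [13]. In our schedule every step is an explicit gradient step with a very small stepsize. The effect is a discrete form of parametric resonance [14].

One period of our schedule imitates one step of Polyak's heavy-ball method [15]. Local acceleration of that method near a manifold of minimizers is proved in [16], and we prove the perturbed version that we need. Our lower bounds use an energy estimate of the type in [3], exponential weighting as in small-gain arguments [17], and Hermite's interpolation formula [18].

## III. Penalty Schedules and Acceleration

### A. Setting

*Assumption 1:* $\tilde f$ is twice continuously differentiable on $\mathbb R^{n\times n}$, and $\tilde f(Z)=\tilde f(Z^\top)$.

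Thus $f(X,Y)=f(Y,X)$, as in [1, Theorem 2]. Let $G(Y)=\nabla_Xf(Y,Y)$, which is half the gradient of the objective in (2). By symmetry, the Hessian of $f$ at $(X^*,X^*)$ has the form

$$\begin{bmatrix}A&B\\B&A\end{bmatrix}$$

with $A$ and $B$ self-adjoint. The derivative of $G$ at $X^*$ is $H=A+B$. Since $G(YQ)=G(Y)Q$ for orthogonal $Q$, the condition $G(X^*)=0$ implies that $H$ vanishes on $\mathcal T=\{X^*W:W^\top=-W\}$.

*Definition 1:* Let $0<\mu\le\ell$. A point $X^*$ is a *$(\mu,\ell)$-nondegenerate minimizer* if $G(X^*)=0$, $\|A\|+\|B\|\le\ell$, and $\langle\Delta,H\Delta\rangle\ge\mu\|\Delta\|^2$ for all $\Delta\perp\mathcal T$. We call $\kappa=\ell/\mu$ the condition number, and measure error by

$$\operatorname{dist}(Y)=\min_{Q^\top Q=I}\|Y-X^*Q\|.$$

*Definition 2:* A run of (4) and (5) is *admissible* if $X_0=Y_0$, all penalties are nonnegative, all weights lie in $[0,1]$, and the Lipschitz estimates are positive and satisfy

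$$L_k^X\ge\|\nabla^2_{XX}f(\hat X_{k-1},Y_{k-1})\|,\qquad L_k^Y\ge\|\nabla^2_{YY}f(X_k,\hat Y_{k-1})\|.\tag{7}$$

Nothing is assumed about how the parameters are found.

### B. Lower Bounds

Take $r=1$, $n=m+2$, and numbers $\lambda_1,\dots,\lambda_m\in(0,2]$. Define the convex quadratic loss

$$\tilde f(Z)=\tfrac14\|Z-Z^\top\|^2+\tfrac12(\operatorname{tr}Z)^2-\langle M,Z\rangle,\quad M=\operatorname{diag}(1,1-\lambda_1,\dots,1-\lambda_m,-3).\tag{8}$$

The unique solution of (1) is $e_0e_0^\top$, and

$$f(X,Y)=\tfrac12\|X\|^2\|Y\|^2-X^\top MY.$$

At $X^*=e_0$ we have $A=I$, $B=\operatorname{diag}(1,\lambda_1-1,\dots,\lambda_m-1,3)$ and $H=\operatorname{diag}(2,\lambda_1,\dots,\lambda_m,4)$. Hence $e_0$ is $(\min_i\lambda_i,4)$-nondegenerate.

The block Hessians are $\|Y\|^2I$ and $\|X\|^2I$. On this problem, therefore, a nonzero step passes the usual backtracking test exactly when (7) holds, and exact line search gives equality in (7).

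*Theorem 1:* Let $\kappa\ge4$ and $0<\epsilon\le1/16$. In (8), take $m=\lfloor\log_{16}(1/\epsilon)\rfloor$, $\mu=4/\kappa$ and $\lambda_i=\mu(1+(i-1)/m)$. For every $K\ge1$ there is $\xi_0>0$ with the following property. Suppose that an admissible run starts from $Y_0=e_0+\xi(e_1+\dots+e_m)$ with $0<\xi<\xi_0$, and achieves $\operatorname{dist}(Y_K)\le\epsilon\operatorname{dist}(Y_0)$. Then

$$K\ge\frac{\sigma\kappa}{1700}\left\lfloor\log_{16}\frac1\epsilon\right\rfloor\tag{9}$$

in each of the following cases.

a) The weights are at most $\bar\omega$, and each Lipschitz estimate is at most $\vartheta$ times its lower bound in (7), where $1\le\vartheta\le\infty$. Here $\sigma=1-2\bar\omega(1-1/\vartheta)$.

b) The weights are at most $1/2$, and all Lipschitz estimates equal one constant. Here $\sigma=1$.

c) The penalties are monotone, and (6) holds with some $\delta\le1$. Here $\sigma=1-\delta^2+\min_{k\le K}\gamma_k$.

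The penalties in cases a) and b) are arbitrary. Taking $\vartheta=\infty$ in case a) removes the upper restriction on the Lipschitz estimates, and gives $\sigma=1-2\bar\omega$.

*Remark 1:* The operator $A-B+2\gamma I$ has the eigenvalue $2\gamma-2$. Hence $(e_0,e_0)$ is not a local minimizer of $F_\gamma$ unless $\gamma\ge1$. For monotone penalties that keep it a local minimizer, case c) gives $\sigma\ge1$ even when $\delta=1$.

*Remark 2:* The order $\kappa\log(1/\epsilon)$ is attained on (8). With exact line search and $\gamma_k=3$, each half-step is the map $Y\mapsto(M+3I)Y/(\|Y\|^2+3)$, whose derivative at $e_0$ is $I-H/4$.

For unrestricted admissible parameters, the classical Chebyshev argument [19] gives the following benchmark.

*Proposition 1:* For every $\kappa>4$ and $K\ge1$, there are a problem (8) with condition number $\kappa$ and starting points arbitrarily near $e_0$ from which every admissible run satisfies

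$$\operatorname{dist}(Y_K)\ge\frac12\left(\frac{\sqrt\kappa-2}{\sqrt\kappa+2}\right)^{2K}\operatorname{dist}(Y_0)>0.$$

### C. An Oscillating Penalty

Fix $\omega\in(1/2,1]$. Choose positive integers $T$ and $s$, depending only on $\omega$, such that

$$c=\omega+\omega^2+\dots+\omega^T>1,\qquad\omega c^s\ge4.\tag{10}$$

This is the only place where $\omega>1/2$ is used. Given $\ell$ and $\kappa>1$, let $N$ be the smallest even integer with $c^{sN}\ge\kappa^2$, and set

$$\theta=1-\frac1{2\sqrt\kappa},\quad q=\frac{\theta^{1/N}}{c^s},\quad\alpha=\sqrt{\frac q\omega},\quad a=\alpha(1-\alpha),\quad b=a\,\frac{1-q^N}{1+q}.$$

The Lipschitz estimate and two of the three penalties are

$$L=\omega b^2c^{sN}\ell,\qquad\gamma_{\rm lo}=\ell,\qquad\gamma_{\rm mid}=\frac{1-\alpha}\alpha L.\tag{11}$$

The third penalty $\gamma_{\rm hi}$ only has to be large. The procedure is shown in Algorithm 1.

**Algorithm 1** BiS with an oscillating penalty.

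> **Initialization:** $X_{-1}=X_0=Y_{-1}=Y_0$. All weights equal $\omega$, and all Lipschitz estimates equal $L$.
>
> **Repeat** the following period:
>
> 1. Perform $N$ *transfers*. A transfer is one iteration with $\gamma_{\rm mid}$, followed by one with $\gamma_{\rm hi}$.
> 2. Perform $sN$ *pumps*. A pump is $T$ iterations with $\gamma_{\rm lo}$, followed by one with $\gamma_{\rm hi}$.

In statements about Algorithm 1, implied constants depend only on $\omega$. We have $L=\Theta(\kappa^2\ell)$, and a period has

$$\tau=2N+sN(T+1)=O(\log\kappa)$$

iterations. For example, $\omega=0.99$ allows $T=2$ and $s=3$, so that $\tau\approx11\ln\kappa$.

The schedule is easiest to understand in the limit $\gamma_{\rm hi}=\infty$, where that iteration sets $X_k=Y_k=Y_{k-1}$. We call such a state *synchronized*. It is described by the position $Y=Y_k$ and the velocity $U=X_k-X_{k-1}$.

The transfers convert $U$ into a displacement of $Y$. In doing so they shrink $U$ by a factor of order $\kappa^2$, and add to it a small multiple of the negative gradient at the new position. The pumps then amplify this sum while $Y$ hardly moves. The net effect is a heavy-ball step.

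*Proposition 2:* Let $f$ be any differentiable function with $f(X,Y)=f(Y,X)$ and

$$\|\nabla_Xf(X,Y)-\nabla_Xf(X',Y')\|\le\ell\max\{\|X-X'\|,\|Y-Y'\|\}\tag{12}$$

for all arguments. Let $\gamma_{\rm hi}=\infty$, and let $\kappa$ be sufficiently large in terms of $\omega$. Write $P=\omega bU$. Then one period maps a synchronized state $(Y,P)$ to a synchronized state

$$\Big(Y+P,\ \ \theta P-\tfrac1\ell G(Y+P)\Big)+O\!\left(\frac{\log^2\kappa}{\kappa^2}\Big(\|P\|+\tfrac1\ell\|G(Y+P)\|\Big)\right).$$

Applying this to the quadratic Taylor model of $f$ gives the accelerated rate. The theorem requires neither (12) nor an infinite penalty.

*Theorem 2:* For each $\omega\in(1/2,1]$ there are constants $\kappa_0$ and $C_0$ with the following property. Let Assumption 1 hold, let $X^*$ be a $(\mu,\ell)$-nondegenerate minimizer with $\kappa\ge\kappa_0$, and let $\gamma_{\rm hi}\ge\kappa^{C_0}L$. If $\operatorname{dist}(Y_0)$ is sufficiently small, then Algorithm 1 is admissible and, for all $j\ge0$,

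$$\max\{\operatorname{dist}(X_{j\tau}),\operatorname{dist}(Y_{j\tau})\}\le2\left(1-\frac1{7\sqrt\kappa}\right)^j\operatorname{dist}(Y_0).\tag{13}$$

In particular, the error is reduced by a factor $\epsilon\le1/2$ within $O(\sqrt\kappa\log\kappa\,\log(1/\epsilon))$ iterations.

The condition $\kappa\ge\kappa_0$ can always be met by decreasing $\mu$.

*Remark 3:* Every stepsize $1/(L+\gamma_k)$ in Algorithm 1 is $O(\kappa^{-2}/\ell)$. The stepsizes used to halve the error therefore sum to $O(\kappa^{-3/2}\log\kappa/\ell)$. For large $\kappa$, this is far less than the stepsize of one ordinary gradient step.

*Remark 4:* The speedup does not come from weakening the penalty. Every $\gamma_k$ is at least $\ell$. Near $(X^*,X^*)$, we have $\|\nabla_Xf-\nabla_Yf\|\le(\ell+o(1))\|X-Y\|$. Subtracting the two stationarity equations then shows that all nearby stationary points of every $F_{\gamma_k}$ have $X=Y$.

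### D. The Threshold

Fix $\omega\in[0,1]$, and consider admissible runs in which all weights equal $\omega$ and all Lipschitz estimates equal one constant. Say that $\omega$ *permits local acceleration* if there is a function $\phi(\kappa)=o(\kappa)$ with the following property. For every loss satisfying Assumption 1, every nondegenerate minimizer and every sufficiently close starting point, some such run divides the error by $16$ within $\phi(\kappa)$ iterations.

Theorem 2 and cases b) and c) of Theorem 1 give the following.

*Corollary 1:* The weight $\omega$ permits local acceleration if and only if $\omega>1/2$. If only monotone penalties are allowed, no weight $\omega<1$ permits it.

## IV. Consequences for Existing Variants

Table I applies Theorem 1 to the variants in [1]. The two heuristics are undefined at an iteration where $\hat X_{k-1}=Y_{k-1}$, and the bounds hold for any nonnegative value assigned to the underlying quantity there.

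**TABLE I.** Values of $\sigma$ in the lower bound (9)

| Variant | Lipschitz estimates | Case | $\sigma$ |
|---|---|---|---|
| Fixed penalty $\gamma$ | any admissible | c) | $1-\delta^2+\gamma$ |
| Heuristic 2 | any admissible | c) | $1-\delta^2+\gamma_1$ |
| No extrapolation, any penalties | any admissible | a) | $1$ |
| Heuristic 1, or any other penalties | exact line search | a) | $1$ |

The first row quantifies the warning in [1, Remark 2]: the iteration count grows at least linearly in $\gamma$. The last row covers the configuration used in the experiments of [1]. These are worst-case bounds, so they do not conflict with the speedups observed there.

Theorem 1 also shows that three features of Algorithm 1 are necessary for acceleration with a constant Lipschitz estimate and a fixed weight $\omega<1$. The weight must exceed $1/2$, the penalty must both rise and fall, and the Lipschitz constant must be overestimated. By case a), an overestimate by a factor of two is not enough.

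## V. Conclusion

In BiS, the Courant penalty affects the order of local convergence complexity as well as the agreement of the factors. With a constant Lipschitz estimate and a constant weight, the best worst-case dependence on $\kappa$ is at least linear for $\omega\le1/2$. For $\omega>1/2$, it lies between $\sqrt\kappa$ and $\sqrt\kappa\log\kappa$.

Our results are local and assume exact arithmetic. Algorithm 1 shows what the updates can achieve, and we have not tested it as a practical solver. It remains open whether the factor $\log\kappa$ is necessary, and whether an overestimate of the Lipschitz constant by a bounded factor suffices.

## Appendix A: Proof of Theorem 1

We may assume $\sigma>0$. In cases b) and c), put $\vartheta=\infty$.

Fix an admissible run and number its half-steps $j=1,\dots,2K$, with odd $j$ updating $X$. In this appendix, $\omega_j$ and $\gamma_j$ are the weight and penalty of half-step $j$, and $L_j$ is its Lipschitz estimate clipped to $[1,\vartheta]$. With these numbers held fixed, define for $\lambda\in\mathbb C$

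$$(L_j+\gamma_j)z_j=(L_j-1)(z_{j-2}+\omega_jv_{j-2})+(\gamma_j+1)z_{j-1}-g_j,\tag{14}$$

where $z_{-3}=\dots=z_0=1$ and

$$v_j=z_j-z_{j-2},\qquad d_j=z_j-z_{j-1},\qquad g_j=\lambda z_{j-1}.$$

Then $z_j(\lambda)$ is a polynomial of degree at most $j$, and $z_j(0)=1$.

*Lemma 1:* On any problem (8), start from $Y_0=e_0+\xi\sum_{i=1}^m\beta_ie_i$ with $|\beta_i|\le1$. For small $\xi$ we have $Y_K=e_0+O(\xi)$, and coordinate $i\in\{1,\dots,m\}$ of $Y_K$ is $\xi\beta_iz_{2K}(\lambda_i)+O(\xi^2)$. The implied constants and the required smallness of $\xi$ depend only on $K$ and $m$.

*Proof:* We use induction over half-steps. Suppose that the earlier iterates lie within $O(\xi)$ of $e_0$. Then so does the extrapolated point, and the lower bound in (7) is $1+O(\xi)$. Clipping therefore multiplies the estimate $L$ by $1+O(\xi)$.

Hence the coefficients $L/(L+\gamma)$, $\gamma/(L+\gamma)$ and $1/(L+\gamma)$ are at most $2$, and clipping changes them by $O(\xi)$, uniformly in the parameters. Moreover,

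$$\nabla_Xf(e_0+x,e_0+y)=Ax+By+O(\|x\|^2+\|y\|^2),$$

and symmetrically for $\nabla_Yf$. So the new deviation from $e_0$ is $O(\xi)$, and it satisfies the linearized update with clipped estimates up to $O(\xi^2)$. That update has bounded coefficients and is diagonal. Its $i$th coordinate is (14) with $\lambda=\lambda_i$. ■

The next lemma bounds the velocities in terms of the forces $g_j$.

*Lemma 2:* Let $\nu=1$ in cases a) and b), and $\nu=2$ in case c). For all $J\le2K$,

$$\sum_{j=1}^J|v_j|^\nu\le\Big(\frac2\sigma\Big)^\nu\sum_{j=1}^J|g_j|^\nu.\tag{15}$$

*Proof:* Note that $v_j=d_j+d_{j-1}$ and $d_0=v_0=v_{-1}=0$.

*Cases a) and b).* Put $t_j=(L_j-1)/(L_j+\gamma_j)\in[0,1-1/L_j]$. From (14),

$$d_j=t_j\omega_jv_{j-2}-t_jd_{j-1}-\frac{g_j}{L_j+\gamma_j},$$

$$v_j=t_j\omega_jv_{j-2}+(1-t_j)d_{j-1}-\frac{g_j}{L_j+\gamma_j}.$$

Therefore

$$|d_j|+|v_j|\le|d_{j-1}|+2t_j\omega_j|v_{j-2}|+2|g_j|/L_j.$$

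Summing over $j\le J$ gives

$$\Big(1-2\max_jt_j\omega_j\Big)\sum_{j\le J}|v_j|\le2\sum_{j\le J}|g_j|/L_j.$$

In case a), the factor on the left is at least $\sigma$, and $L_j\ge1$. In case b), $L_j=L_1$ for all $j$, and the factor is at least $1/L_1$. Both cases give (15).

*Case c).* Rewrite (14) as

$$(L_j-1)(v_j-\omega_jv_{j-2})+(\gamma_j+1)d_j=-g_j.$$

Multiply by $2\bar v_j$ and take real parts. We have

$$2\operatorname{Re}(d_j\bar v_j)=|v_j|^2+|d_j|^2-|d_{j-1}|^2,$$

$$2\operatorname{Re}\big((v_j-\omega_jv_{j-2})\bar v_j\big)\ge|v_j|^2-\omega_j^2|v_{j-2}|^2.$$

Hence

$$(L_j+\gamma_j)|v_j|^2-(L_j-1)\omega_j^2|v_{j-2}|^2+(\gamma_j+1)\big(|d_j|^2-|d_{j-1}|^2\big)\le2|g_j||v_j|.\tag{16}$$

For $j\ge3$,

$$(L_j-1)\omega_j^2\le\delta^2L_{j-2}\le L_{j-2}-1+\delta^2.\tag{17}$$

The first inequality is trivial if $L_j=1$. Otherwise $L_j$ was not changed by clipping, and the inequality follows from (6), because clipping can only increase $L_{j-2}$.

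Let $w_j=1$ if the penalties are nonincreasing, and $w_j=(\gamma_1+1)/(\gamma_j+1)$ if they are nondecreasing. In both cases $w_j$ and $w_j(\gamma_j+1)$ are nonincreasing, $w_j\le1$, and $w_j(\gamma_j+1)\ge1+\min_i\gamma_i$.

Multiply (16) by $w_j$ and sum. By summation by parts, the terms in $d_j$ have a nonnegative total. Using (17) and $w_j\le w_{j-2}$ for the other terms, we obtain

$$\sigma\sum_{j\le J}|v_j|^2\le\sum_{j\le J}w_j(\gamma_j+1-\delta^2)|v_j|^2\le2\sum_{j\le J}|g_j||v_j|.$$

The Cauchy–Schwarz inequality gives (15). ■

*Lemma 3:* For all $\lambda\in\mathbb C$, $|z_{2K}(\lambda)|\le2\exp(16K|\lambda|/\sigma)$.

*Proof:* Let $\lambda\ne0$ and $\chi=4|\lambda|/\sigma$. Define

$$\|v\|_\chi=\Big(\sum_{j=1}^{2K}e^{-\nu\chi j}|v_j|^\nu\Big)^{1/\nu}.$$

A sum with decreasing positive weights is a nonnegative combination of partial sums. So (15) gives $\|v\|_\chi\le(2/\sigma)\|g\|_\chi$.

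Next, $|g_j|\le|\lambda|(1+\sum_{1\le i<j}|v_i|)$ and $\sum_{j\ge1}e^{-\chi j}\le1/\chi$. Young's convolution inequality yields

$$\|v\|_\chi\le\frac\chi2\Big(\chi^{-1/\nu}+\frac{\|v\|_\chi}\chi\Big).$$

Thus $\|v\|_\chi\le\chi^{1-1/\nu}$. By Hölder's inequality,

$$|z_{2K}|\le1+\sum_{j=1}^{2K}|v_j|\le1+e^{2K\chi}(2K\chi)^{1-1/\nu}\le2e^{4K\chi}.\qquad■$$

We now prove the theorem. Since $\operatorname{dist}(Y_0)=\xi\sqrt m$, Lemma 1 gives a $\xi_0$, independent of the run, for which the assumed error reduction implies

$$|z_{2K}(\lambda_i)|\le2\epsilon\sqrt m\le2\sqrt m\,16^{-m},\qquad i=1,\dots,m.$$

Let $\psi_1,\dots,\psi_m$ be the Lagrange basis for these nodes. The nodes have spacing $\mu/m$ and are at most $2\mu$, so

$$\sum_{i=1}^m|\psi_i(0)|\le\sum_{i=1}^m\frac{(2m)^{m-1}}{(i-1)!\,(m-i)!}=\frac{4^{m-1}m^m}{m!}\le\frac{11^m}4.$$

The interpolant $\mathcal I$ of $z_{2K}$ therefore satisfies $|\mathcal I(0)|\le\frac12\sqrt m\,(11/16)^m\le\frac12$. Hermite's remainder formula [18, Ch. 11] reads

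$$z_{2K}(0)-\mathcal I(0)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=18\mu}\frac{z_{2K}(\zeta)}\zeta\prod_{i=1}^m\frac{-\lambda_i}{\zeta-\lambda_i}\,d\zeta.$$

Each factor in the product has modulus at most $1/8$. Using $z_{2K}(0)=1$ and Lemma 3, we get

$$\tfrac12\le2\cdot8^{-m}\exp(288K\mu/\sigma).$$

Since $8^m/4\ge2^m$, it follows that $288K\mu/\sigma\ge m\ln2$. Substituting $\mu=4/\kappa$ gives (9). ■

## Appendix B: Proof of Proposition 1

Let $\mu=4/\kappa$ and $m=2K+1$. Take the $\lambda_i$ to be the extremal points of the Chebyshev polynomial of degree $2K$ on $[\mu,1]$, and let $\psi_i$ be their Lagrange basis. The signs of $\psi_i(0)$ alternate, as do the values $\pm1$ of that polynomial at the nodes. So $\Lambda=\sum_i|\psi_i(0)|$ is its modulus at zero, and

$$\Lambda\le\Big(\frac{1+\sqrt\mu}{1-\sqrt\mu}\Big)^{2K}.$$

Choose $\beta_i^2=|\psi_i(0)|/\Lambda$, so that $\sum_i\beta_i^2=1$. For every run, $1=z_{2K}(0)=\sum_i\psi_i(0)z_{2K}(\lambda_i)$. Hence

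$$\Big(\sum_i\beta_i^2z_{2K}(\lambda_i)^2\Big)^{1/2}\ge\sum_i\beta_i^2|z_{2K}(\lambda_i)|\ge\frac1\Lambda.$$

Lemma 1 with $\vartheta=\infty$ now gives $\operatorname{dist}(Y_K)\ge\xi/\Lambda-O(\xi^2)$, while $\operatorname{dist}(Y_0)=\xi$. The claim follows for small $\xi$. ■

## Appendix C: Proof of Proposition 2

Put $\eta=\ell/L$. By (10), $c^{-s}/2\le q\le1/4$ and $\alpha\le1/2$. Thus $\alpha$, $a$ and $b$ lie between positive constants, and

$$\eta=\Theta(\kappa^{-2}),\qquad N=\Theta(\log\kappa),\qquad q^N=\theta c^{-sN}=\Theta(\eta).\tag{18}$$

We first compute one transfer and one pump.

*Lemma 4:* Fix any $Y^\circ$, and let $E=-G(Y^\circ)/L$. For a synchronized state $(Y,U)$, let $R=\|Y-Y^\circ\|+\|U\|+\|E\|$. A transfer produces

$$Y^+=Y+a\omega U+O(\|E\|+\eta R),\qquad U^+=-qU+aE+O(\eta R).$$

A pump produces

$$Y^+=Y+O(\|E\|+\eta R),\qquad U^+=-cU+O(\eta R).$$

*Proof:* With $\alpha_k=L/(L+\gamma_k)$, update (4) is

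$$X_k=(1-\alpha_k)Y_{k-1}+\alpha_k\big(\hat X_{k-1}-L^{-1}\nabla_Xf(\hat X_{k-1},Y_{k-1})\big),$$

and (5) has the same form. The penalties $\gamma_{\rm lo}$, $\gamma_{\rm mid}$ and $\infty$ give $\alpha_k=1/(1+\eta)$, $\alpha$ and $0$, respectively.

By (12) and symmetry, each scaled negative gradient differs from $E$ by at most $\eta$ times the larger distance of its two arguments from $Y^\circ$. A transfer or pump has $O(1)$ steps, so its iterates stay within $O(R)$ of $Y^\circ$. We may therefore replace each scaled negative gradient by $E$, and $1/(1+\eta)$ by $1$, at a cost of $O(\eta R)$ in each iterate.

After these replacements, the first iteration of a transfer gives

$$X'=Y+\alpha(\omega U+E),\qquad Y'=Y+a(\omega U+E)+\alpha E.$$

The infinite penalty moves $X'$ to $Y'$ and leaves $Y'$ fixed. So $Y^+=Y'$ and $U^+=Y'-X'=-\alpha^2\omega U+aE$, where $\alpha^2\omega=q$.

In the first $T$ iterations of a pump, both factors follow the same recurrence $X_k=X_{k-1}+\omega(X_{k-1}-X_{k-2})+E$. The second factor starts at rest and moves by $O(\|E\|)$. The difference $X-Y$ starts at zero with velocity $U$ and is unaffected by $E$, so it ends at $cU$. The infinite penalty then gives $U^+=-cU$. ■

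Now let $(Y,U)$ be the state at the start of the period. Set

$$Y^\circ=Y+P,\qquad S=\|U\|+\|G(Y^\circ)\|/\ell,$$

so that $\|E\|\le\eta S$. If $S=0$, nothing moves, so assume $S>0$. Let $(Y^{(i)},U^{(i)})$ be the state after the first $i$ of the $(s+1)N$ transfers and pumps.

We compare it with the following ideal trajectory. For $0\le i\le N$, let

$$\bar Y_i=Y+a\omega\frac{1-(-q)^i}{1+q}U,\qquad\bar U_i=(-q)^iU+a\frac{1-(-q)^i}{1+q}E,\qquad\rho_i=q^i.$$

As $N$ is even, $\bar Y_N=Y^\circ$ and $\bar U_N=q^NU+bE$. For $N<i\le(s+1)N$, let

$$\bar Y_i=Y^\circ,\qquad\bar U_i=(-c)^{i-N}\bar U_N,\qquad\rho_i=q^Nc^{i-N}.$$

By (11), the ideal final value of $P$ is

$$\omega bc^{sN}(q^NU+bE)=\theta P-G(Y^\circ)/\ell.$$

It remains to bound the errors

$$u_i=\|U^{(i)}-\bar U_i\|/S,\qquad w_i=\|Y^{(i)}-\bar Y_i\|/S.$$

By (18), $\rho_i\le1$ and $\eta=O(\rho_i)$ for all $i$. Consequently,

$$\|\bar Y_i-Y^\circ\|+\|\bar U_i\|+\|E\|=O(\rho_iS).$$

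Lemma 4 then gives a constant $C$ such that

$$u_{i+1}\le\frac{\rho_{i+1}}{\rho_i}u_i+C\eta(\rho_i+u_i+w_i),\tag{19}$$

$$w_{i+1}\le w_i+\mathbf 1_{\{i<N\}}u_i+C\eta(1+u_i+w_i),\tag{20}$$

with $u_0=w_0=0$.

Suppose that $u_i,w_i\le1$ for all $i<j$. We derive bounds up to index $j$ in three steps.

1) For $i<\min\{j,N\}$, (19) gives $u_{i+1}\le u_i/4+3C\eta$. So $u_i\le4C\eta$ for $i\le\min\{j,N\}$.

2) Inserting this into (20) gives $w_i\le7C\eta i$ for $i\le j$. Hence $w_i=O(N\eta)=O(N\rho_i)$.

3) Dividing (19) by $\rho_{i+1}\ge q\rho_i$ now gives, for $i<j$,

$$\frac{u_{i+1}}{\rho_{i+1}}\le(1+O(\eta))\frac{u_i}{\rho_i}+O(N\eta).$$

Since $j=O(N)$ and $N\eta=O(1)$, it follows that $u_j=O(N^2\eta)$.

The constants do not depend on $j$. For large $\kappa$ we obtain $u_j,w_j\le1$, so the induction continues through the whole period. Both final errors are $O(N^2\eta)=O(\kappa^{-2}\log^2\kappa)$. As $\|U\|=O(\|P\|)$, this proves the proposition. ■

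## Appendix D: Proof of Theorem 2

Describe the state by $z=(y,p,d,v)$, where

$$y=Y_k-X^*,\quad p=\omega b(X_k-X_{k-1}),\quad d=X_k-Y_k,\quad v=Y_k-Y_{k-1}.$$

One period is a $C^1$ map $\Psi$ with $\Psi(0)=0$. Its derivative $J$ at zero is the period map of the quadratic model

$$\tfrac12\langle x,Ax\rangle+\langle x,By\rangle+\tfrac12\langle y,Ay\rangle.$$

This model is symmetric and satisfies (12), and its $G$ is $y\mapsto Hy$. Let $J_\infty$ be its period map for $\gamma_{\rm hi}=\infty$. The range of $J_\infty$ lies in $\{d=v=0\}$.

Each linearized iteration has norm $O(1)$, and is Lipschitz in $\alpha_k\in[0,1]$ with constant $O(1)$. Since $\tau=O(\log\kappa)$, there is a constant $C_1>0$ such that

$$\|J_\infty\|\le\kappa^{C_1},\qquad\|J-J_\infty\|\le\kappa^{C_1}L/\gamma_{\rm hi}.\tag{21}$$

*Step 1: Removing rotations.* Let $y_{\mathcal T}$ be the orthogonal projection of $y$ onto $\mathcal T$. Choose a linear map $W$ into the skew-symmetric matrices with $X^*W(y)=y_{\mathcal T}$. Let $\mathcal R$ multiply $X_k$, $X_{k-1}$, $Y_k$ and $Y_{k-1}$ on the right by $\exp(-W(y))$. Its derivative at zero is

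$$\Pi z=(y-y_{\mathcal T},p,d,v).$$

The updates commute with right multiplication by orthogonal matrices. Iterating $\mathcal R\circ\Psi$ therefore gives the true states up to such a multiplication, which does not change $\operatorname{dist}$.

*Step 2: A norm for the heavy-ball step.* Work in an orthonormal eigenbasis of $H/\ell$. Its eigenvalues $h$ lie in $\{0\}\cup[1/\kappa,1]$, and its kernel is $\mathcal T$. For scalar coordinates $(y,p)$, define

$$V_0=y^2+p^2,\qquad V_h=y^2+\frac{1-\theta+h}h\,yp+\frac{p^2}h\quad(h>0).$$

For $h>0$ we have $0<1-\theta+h\le\frac32\sqrt h$, so the cross term has modulus at most $\frac34(y^2+p^2/h)$. Thus, for every $h$,

$$\tfrac14(y^2+p^2)\le V_h\le2\kappa(y^2+p^2).\tag{22}$$

For $h>0$, direct expansion gives

$$V_h\big(y+p,\ \theta p-h(y+p)\big)=\theta V_h(y,p).$$

For $h=0$, the heavy-ball step followed by $\Pi$ gives $(0,\theta p)$, and $V_0(0,\theta p)\le\theta V_0(y,p)$.

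Let $\mathcal N_0(y,p)$ be the square root of the sum of these forms over all coordinates. It is a norm, and $\mathcal N_0(y,0)=\|y\|$. By Proposition 2 and (22), on states with $d=v=0$ the map $\Pi J_\infty$ multiplies $\mathcal N_0$ by at most

$$\sqrt\theta+O(\kappa^{-3/2}\log^2\kappa)\le1-\frac1{5\sqrt\kappa}$$

for large $\kappa$.

*Step 3: Finite penalty.* Define

$$\mathcal N(z)=\mathcal N_0(y,p)+\kappa^{C_1+1}\|(d,v)\|.$$

By (21) and (22), for $\kappa\ge8$,

$$\mathcal N\big(\Pi J_\infty(0,0,d,v)\big)\le\sqrt{2\kappa}\,\kappa^{C_1}\|(d,v)\|\le\tfrac12\mathcal N(0,0,d,v).$$

Together with Step 2, this shows that $\Pi J_\infty$ has operator norm at most $1-1/(5\sqrt\kappa)$ with respect to $\mathcal N$.

Also, $\frac12\|z\|\le\mathcal N(z)\le2\kappa^{C_1+1}\|z\|$. Take $C_0=2C_1+2$. Then (21) shows that $\Pi(J-J_\infty)$ has operator norm at most $4/\kappa$ with respect to $\mathcal N$. For large $\kappa$, the norm of $\Pi J$ is therefore at most $1-1/(6\sqrt\kappa)$.

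*Step 4: The nonlinear iteration.* The derivative of $\mathcal R\circ\Psi$ at zero is $\Pi J$. Hence, on a sufficiently small $\mathcal N$-ball around zero,

$$\mathcal N(\mathcal R(\Psi(z)))\le\Big(1-\frac1{7\sqrt\kappa}\Big)\mathcal N(z).$$

In particular, this ball is invariant. After an initial rotation, the starting state is $(y,0,0,0)$ with $\mathcal N(y,0,0,0)=\operatorname{dist}(Y_0)$. In any state, both factors lie within $\|y\|+\|d\|\le2\mathcal N(z)$ of $X^*$. This proves (13).

Finally, $L\ge2\ell$ for large $\kappa$. By continuity, shrinking the ball keeps all iterates and extrapolated points within each period as close as we wish to a common rotation of $X^*$. The block Hessians there have norm at most $2\ell$, so (7) holds and the run is admissible. ■
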